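# THE L₁-ERROR OF MONOTONE ESTIMATORS UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

The limiting distribution of the $L_1$-error of two monotone estimators is determined for data with long memory. The function to be estimated is defined on $[0,1]$ and has a strictly negative Lipschitz derivative.

For the Grenander estimator of a positive density, the sample is an increasing transform of a stationary Gaussian sequence with Hurst index $H$ and a spectral density bounded away from zero. Groeneboom's normal limit, with the same density-free variance, holds for $H<7/12$. A chi-square term enters at $H=7/12$. With a random centering the normal limit persists for all $H<2/3$. The limits for $H\ge 2/3$ are also found.

For isotonic regression, the errors are assumed to admit a strong approximation by fractional Brownian motion, at a rate satisfied by long memory fractional Gaussian noise and by FARIMA sequences with six moments. The limit is normal for $H\le 3/4$ and of Rosenblatt type for $H>3/4$.

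KEY WORDS & PHRASES: Grenander estimator, isotonic regression, long-range dependence, fractional Brownian motion, concave majorant, Wiener chaos.

## 1. INTRODUCTION

Groeneboom (1984) found that the $L_1$-error of the Grenander estimator, which is of order $n^{-1/3}$, has normal fluctuations of order $n^{-1/2}$, with a variance that is the same for all smooth strictly decreasing densities. A complete proof is in Groeneboom et al (1999). Regression and other models and losses were treated by Durot (2002, 2007) and Kulikov & Lopuhaä (2005). These results rest on an approximation by Brownian motion, whose independent increments make distant parts of the estimator nearly independent.

For data with long memory there is a *local* theory: see Anevski & Hössjer (2006), Bagchi et al (2016) and Anevski (2026). We know of no *global* distribution theory in this setting. We give one here for smooth strictly decreasing functions, in two models.

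Section 3 treats density estimation from an increasing transform of a Gaussian sequence whose spectral density is bounded below. Groeneboom's theorem survives unchanged for some non-summable correlations, and breaks down exactly at Hurst index $7/12$.

Section 4 treats regression with errors whose partial sums are close to fractional Brownian motion. Here the limiting process itself has long memory, and the transition is at $3/4$.

The two results share a mechanism. Slow oscillations of the data shift the local error $Z$ by a small amount $t$. Since $Z$ is symmetric,
$$E|Z+t|=E|Z|+p(0)t^2+o(t^2),$$
where $p$ is the density of $Z$. The linear effect of the memory therefore cancels, and its square competes with the normal fluctuation.

Section 2 reduces both problems to the slope process of a concave majorant. Section 5 proves the limit theorem for this process, for every Hurst index, without mixing or a Markov property.

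## 2. THE SLOPE OF A CONCAVE MAJORANT UNDER PERTURBATION

The letters $C,C'$ denote positive constants which may change from line to line.

Let $\Lambda$ be upper semicontinuous on a compact interval, and let $M$ have a positive continuous derivative. The left slope of the concave majorant of the curve $(M(t),\Lambda(t))$ at an interior point $M(s)$ is
$$\inf_{u<s}\ \sup_{v\ge s}\ \frac{\Lambda(v)-\Lambda(u)}{M(v)-M(u)}. \tag{2.1}$$
Adding $\int_0^s h$ to $\Lambda$, with $h\ge0$, increases these slopes and increases their $dM$-integral by $\int h$. Splitting a general $h$ into positive and negative parts gives the *contraction property*: the slope changes by at most $\int|h|$ in $L_1(dM)$.

We use the switching relation of Groeneboom (1984) in a symmetric form. Let $\Lambda$ and an increasing function $m$ be defined on an interval $J\ni0$, with $\Lambda(0)=m(0)=0$. Call $a$ a *slope* of $(\Lambda,m)$ if $\Lambda-am$ attains its maximum at points $\sigma\le0\le\tau$. The one-sided slopes of the majorant at $0$ have this property.

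**Lemma 2.1.**

(i) Suppose that $[-L,L]\subset J$, $K^{-1}\le m'\le K$, and
$$-Ku^2-L^2\le\Lambda(u)\le -u^2/K+L^2,\qquad u\in J. \tag{2.2}$$
Then every slope satisfies $|a|\le K(K+2)L$. For every $a$ in this range, the maximizers of $\Lambda-am$ lie in $[-C_KL,C_KL]$.

(ii) Let $a$ be a slope of $(\Lambda,\mathrm{id})$, with maximizers $\sigma\le-D$ and $\tau\ge D>0$. Let $\tilde a$ be a slope of $(\tilde\Lambda,m)$. Suppose that $[-R,R]$ lies in both domains and contains all the maximizers. Then
$$|\tilde a-a|\le|\tilde a|\sup_{[-R,R]}|m'-1|+\frac2D\sup_{[-R,R]}|\tilde\Lambda-\Lambda|.$$

*Proof.* (i) Let $a\ge0$ be a slope. The maximum is attained on the right of $0$, so it is at most $L^2$. The value at $-L$ is at least $aL/K-(K+1)L^2$. This bounds $a$, and negative slopes are treated symmetrically. At a maximizer $u$ the value is nonnegative, so $u^2/K\le L^2+K|a||u|$.

(ii) Let $\tilde\sigma\le0\le\tilde\tau$ be maximizers for $\tilde a$. Then
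$$\tilde a\,(m(\tilde\tau)-m(\sigma))\le\tilde\Lambda(\tilde\tau)-\tilde\Lambda(\sigma)\le a(\tilde\tau-\sigma)+2\sup_{[-R,R]}|\tilde\Lambda-\Lambda|.$$
Divide by $\tilde\tau-\sigma\ge D$. The pair $(\tilde\sigma,\tau)$ gives the opposite inequality. □

Let $B$ be two-sided fractional Brownian motion, with $EB(u)^2=|u|^{2H}$ and $0<H<1$. Put $\theta_sB(u)=B(s+u)-B(s)$, and write $\theta_sU=U(\theta_sB)$ for a functional $U$. The norm of $L_2(P)$ is $\|\cdot\|$.

For $c>0$, let $Z_c$ be the slope at $0$ of the concave majorant of $B(u)-cu^2/2$ on $\mathbb R$. Put $Z_c(s)=\theta_sZ_c$ and $Z=Z_1$. The slope of this majorant at $s$ is $Z_c(s)-cs$. A concave function has at most countably many corners, so by stationarity $Z_c$ is almost surely unique. Self-similarity gives
$$(Z_c(s))_s\overset{\mathcal L}=\big(c^{\alpha}Z(c^{1/(2-H)}s)\big)_s,\qquad \alpha=\frac{1-H}{2-H}. \tag{2.3}$$
The *reflection* $B(u)\mapsto B(-u)$ preserves the law of $B$ and changes the sign of $Z_c$. Below, constants are uniform for $c$ in compact subsets of $(0,\infty)$.

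The Gaussian tail of $\sup_{[-1,1]}|B|$, applied on the intervals $|u|\le2^jL$, shows that for $\epsilon>0$ and $L\ge1$,
$$P\{|B(u)|>\epsilon u^2+L^2\text{ for some }u\}\le C\exp(-C'L^{4-2H}). \tag{2.4}$$
By Lemma 2.1(i), outside an event of probability at most $C\exp(-C'R^{4-2H})$, the slope at $0$ is unchanged by restriction to any interval containing $[-R,R]$.

Let $Z_c^R$ be the left slope for $[-R,R]$, where $R\ge1$. By (2.1), both $|Z_c^R|$ and $|Z_c|$ are at most
$$\sup_u(B(u)-cu^2/2)+|B(1)|+|B(-1)|+c/2,$$
which has all moments. Hence
$$P\{Z_c^R\ne Z_c\}+\|Z^R_c-Z_c\|\le C\exp(-C'R^{4-2H}). \tag{2.5}$$
Also $|Z_c^R-Z_{c'}^R|\le R|c-c'|$ by (2.1), so $c\mapsto Z_c$ is continuous in $L_2(P)$.

Let $\mathcal H_R$ be the closed linear span of $\{B(u):|u|\le R\}$, and $\mathcal F_R$ the $\sigma$-field it generates. For $w$ on $[-R,R]$, let $\|w\|_{BV}$ be the sum of $\sup|w|$ and the total variation of $w$.

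**Lemma 2.2.** If $\|w\|_{BV}<\infty$, there is a unique $e_R(w)\in\mathcal H_R$ with $E[e_R(w)B(u)]=\int_0^uw$ for $|u|\le R$. It satisfies
$$\|e_R(w)\|\le CR^{1-H}\|w\|_{BV}.$$

*Proof.* For a step function $\varphi$ on $[-R,R]$,
$$\Big\|\int\varphi\,dB\Big\|^2=C_H\int|\hat\varphi(z)|^2|z|^{1-2H}dz. \tag{2.6}$$
Extend $w$ by zero. Then $|\hat w(z)|\le C\|w\|_{BV}\min(R,1/|z|)$. By Parseval and Cauchy–Schwarz,
$$\Big|\int\varphi w\Big|\le CR^{1-H}\|w\|_{BV}\Big\|\int\varphi\,dB\Big\|.$$
Now apply the Riesz representation theorem. □

Write $e_R=e_R(1)$. By the Cameron–Martin formula, adding $t\int_0^\cdot w$ to $B$ multiplies the law on $\mathcal F_R$ by $\exp(te-t^2\|e\|^2/2)$, where $e=e_R(w)$. Hölder's inequality then gives, for $A\in\mathcal F_R$ and $0<\delta<1$,
$$P\Big\{B+\int_0^\cdot w\in A\Big\}\le P(A)^{1-\delta}\exp\big(CR^{2-2H}\|w\|_{BV}^2/\delta\big). \tag{2.7}$$
Cattaneo et al (2025) use such shifts to prove continuity of argmax distributions. We need more, and obtain it because the exponent $4-2H$ in (2.5) exceeds $2-2H$.

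**Lemma 2.3.**

(i) $Z_c$ has an even, real-analytic density $p_c$, and
$$0<2p_c(0)=\lim_{j\to\infty}\operatorname{Cov}(|Z_c|,e_{2^j}^2).$$

(ii) Let $D_c$ be the distance from $0$ to the set where $B(u)-cu^2/2$ touches its concave majorant. For each $\delta\in(0,1)$, we have $P\{D_c\le r\}\le C_\delta r^{1-\delta}$ for all $r>0$.

*Proof.* (i) Let $\psi(x)$ be $1\{x\le0\}$ or $|x|$. Adding $tu$ to $B$ adds $t$ to every slope. Hence
$$E\psi(Z_c^{2R}+t)-E\psi(Z_c^R+t)=E\Big[\big(\psi(Z_c^{2R})-\psi(Z_c^R)\big)e^{te_{2R}-t^2\|e_{2R}\|^2/2}\Big].$$
The right side is entire in $t$ and bounded by $C\exp(-C'R^{4-2H}+C|t|^2R^{2-2H})$. Summing over $R=2^j$ shows that $E\psi(Z_c+t)$ extends to an entire function, and that its derivatives are the limits of those of $E\psi(Z_c^{2^j}+t)$.

The first choice of $\psi$ gives an analytic density, which is even by reflection. The second gives the formula, because the second derivative of $E|Z_c+t|$ at $0$ is $2p_c(0)$.

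For small $r$, take $R=(A\log(1/r))^{1/(4-2H)}$, with $A$ so large that the bound in (2.5) is $O(r^3)$, even for $R/2$. For bounded $\|w\|_{BV}$ and fixed $\delta$, the exponential factor in (2.7) is then $r^{-o(1)}$.

Suppose $p_c(0)=0$. Then $P\{|Z_c|\le r\}=O(r^3)$. Taking $w=-x$ and $\delta=1/2$ in (2.7) gives $P\{|Z_c-x|\le r\}\le r^{3/2-o(1)}$ for each fixed $x$. Thus $p_c$ vanishes identically, which is impossible.

(ii) Keep this $R$. Let $A_r$ be the event that the left slope of the majorant on $[-R,R]$ drops by at least $1$ between $-3r$ and $3r$. For the majorant on $\mathbb R$, the drop is nonnegative and has mean $6cr$. Hence $P(A_r)\le Cr$.

Suppose $D_c\le r$, and let $\ell$ be a supporting line at a point of contact $t_0\in[-r,r]$. After $|u|$ is subtracted from $B$, the majorant on $[-R,R]$ is at most $\ell(u)-|u|$ everywhere, and at least $\ell(t_0)-r$ at $t_0$. Its slope is therefore at least $\ell'+\frac12$ at $-3r$, and at most $\ell'-\frac12$ at $3r$. So $B-|\cdot|\in A_r$. Apply (2.7) with $w=-\operatorname{sign}$. □

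Write $p=p_1$. For a positive continuous function $c$ on $[0,1]$, define
$$S_N=\int_0^N\big(|Z_{c(s/N)}(s)|-E|Z_{c(s/N)}|\big)ds,\qquad 
\sigma_H^2=\int_{-\infty}^\infty\operatorname{Cov}(|Z(0)|,|Z(s)|)\,ds. \tag{2.8}$$
Theorem 5.1 gives the limit of $S_N$, and shows that $0<\sigma_H^2<\infty$ for $H<3/4$.

After rescaling, both estimators have the following form. On $[0,N]$, let $M'(s)$ and $-g'(s)$ be fixed positive Lipschitz functions of $s/N$, and put $c(s/N)=-g'(s)M'(s)$. Let
$$\Lambda(s)=\int_0^sg\,dM+B(s)+\Pi(s) \tag{2.9}$$
be upper semicontinuous. The perturbation $\Pi$ may depend on $B$ in any way. Let $\hat g$ be the slope (2.1), and put
$$T_N=\int_0^N|\hat g-g|\,dM,\qquad m_s(u)=\frac{M(s+u)-M(s)}{M'(s)}.$$

**Lemma 2.4.** Let $\log^2N\le L\le N^{1/2}$, $R=L\log N$ and $I=[2R,N-2R]$. For a process $(\beta_s)$, put
$$\beta^*=\sup_I|\beta_s|,\qquad \nu_s(u)=\Pi(s+u)-\Pi(s)-\beta_sm_s(u).$$
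Assume that, with probability tending to one,
$$|\nu_s(u)|\le L^2+u^2/\log N\qquad(s\in I,\ s+u\in[0,N]). \tag{2.10}$$

(i) Then $T_N=\int_I|\beta_s|ds+O_p(NL+R\beta^*)$.

(ii) Suppose also that $L=\log^2N$, and that with probability tending to one $|\nu_s(u)|\le\omega(s)$ for $s\in I$ and $|u|\le R$, where $\omega$ is nonrandom. Then, for every $\delta>0$,
$$T_N=\int_I|Z_{c(s/N)}(s)+\beta_s|\,ds+O_p\Big(R\beta^*+N^\delta\Big(1+\int_I\omega\Big)\Big).$$

*Proof.* Put $a_s=(\hat g(s)-g(s))M'(s)-\beta_s$, so that $T_N=\int_0^N|a_s+\beta_s|ds$. The number $a_s$ is a slope of $(\Lambda_s,m_s)$, where
$$\Lambda_s=\theta_sB+d_s+\nu_s,\qquad d_s(u)=\int_s^{s+u}(g-g(s))\,dM.$$
The assumptions on $g$ and $M$ give
$$-Cu^2\le d_s(u)\le-C'u^2,\qquad |d_s(u)+c(s/N)u^2/2|\le C|u|^3/N,\qquad |m_s'(u)-1|\le C|u|/N.$$

Apply (2.4) at the integers of $[0,N]$. For any fixed $\epsilon>0$ it follows that, with probability tending to one, $|\theta_sB(u)|\le\epsilon u^2+L^2$ for all $s\in[0,N]$ and all $u$. We work on this event, with $\epsilon$ small, and on the events in the hypotheses.

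For $s\in I$, both $\Lambda_s$ and $\theta_sB(u)-c(s/N)u^2/2$ satisfy (2.2), with $2L$ in place of $L$. Their slopes and the corresponding maximizers are therefore $O(L)$.

Next we bound the end intervals. Put $s_0=2R$. By monotonicity,
$$\int_0^{s_0}|\hat g-g|\,dM\le\int_0^{s_0}(\hat g-\hat g(s_0))\,dM+CR|\hat g(s_0)-g(s_0)|+CR^2.$$
The first integral on the right is the maximum of $\Lambda_{s_0}-a_{s_0}m_{s_0}$ minus its value at $-s_0$. By (2.2) it is $O(R^2)$. The other end is similar, so together the ends contribute $O(R^2+R\beta^*)$. This proves (i).

For (ii), Lemma 2.1(ii) gives
$$|a_s-Z_{c(s/N)}(s)|\le \frac{CLR}{N}+CL\min\Big(1,\frac{\omega(s)+R^3/N}{\theta_sD_{c(s/N)}}\Big).$$
By Lemma 2.3(ii), $E\min(1,x/D_c)\le C_\delta x^{1-\delta}$. This is at most $C_\delta N^\delta x$ when $x\ge1/N$. Integrate over $s\in I$ and use Markov's inequality. The powers of $\log N$ are absorbed because $\delta$ is arbitrary. □

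## 3. THE L₁-ERROR OF THE GRENANDER ESTIMATOR

Let $f$ be a density on $[0,1]$ with distribution function $F$. Assume that $f(1)>0$, and that $f'$ is Lipschitz and strictly negative on $[0,1]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We observe
$$X_i=F^{-1}(\Phi(\xi_i)),\qquad 1\le i\le n,$$
where $(\xi_i)$ is a stationary standard Gaussian sequence whose spectral density is bounded away from zero. Write $r(k)$ for its correlations and $\bar\xi_n$ for its sample mean. We assume that, for some $H\in(\frac12,1)$ and $\gamma\ge0$,
$$|r(k)|\le Ck^{2H-2}\quad(k\ge1),\qquad n^{2-2H}\operatorname{Var}\bar\xi_n\to\gamma^2. \tag{3.1}$$
Fractional Gaussian noise has $\gamma=1$. Independent observations are included, with $\gamma=0$.

Let $f_n$ be the Grenander estimator. *In this section the process $B$ of Section 2 is ordinary Brownian motion*, whatever the index $H$ of the data. Accordingly $Z$, $p$ and $\sigma=\sigma_{1/2}$ refer to index $\frac12$. Define
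$$\Psi(t)=\int_0^1E\Big|\,|f(x)f'(x)|^{1/3}Z+t\,f(x)\Phi^{-1}(F(x))\Big|\,dx.$$
Let $\zeta,\zeta'$ be independent standard normal variables.

**Theorem 3.1.** Under the above assumptions the following hold.

(i) If $H<2/3$, then
$$\Big(n^{1/2}\big\{\|f_n-f\|_1-n^{-1/3}\Psi(n^{1/3}\bar\xi_n)\big\},\ n^{1-H}\bar\xi_n\Big)\xrightarrow{\mathcal L}(\sigma\zeta',\gamma\zeta).$$

(ii) If $H=2/3$, then $n^{1/3}\|f_n-f\|_1\xrightarrow{\mathcal L}\Psi(\gamma\zeta)$.

(iii) If $H>2/3$, then $n^{1-H}\|f_n-f\|_1\xrightarrow{\mathcal L}(2/\pi)^{1/2}\gamma|\zeta|$.

By Lemma 2.3(i) and dominated convergence, $\Psi(t)=\mu+Qt^2+o(t^2)$ as $t\to0$, where
$$\mu=E|Z|\int_0^1|ff'|^{1/3},\qquad Q=p(0)\int_0^1\frac{f^{5/3}}{|f'|^{1/3}}\,\Phi^{-1}(F)^2>0.$$
Inserting this in part (i) gives the following.

**Corollary 3.2.** Under the same assumptions, let $\Delta_n=\|f_n-f\|_1-\mu n^{-1/3}$. Then
$$\begin{aligned}
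n^{1/2}\Delta_n&\xrightarrow{\mathcal L}\sigma\zeta' &&\text{if } H<7/12,\\
n^{1/2}\Delta_n&\xrightarrow{\mathcal L}\sigma\zeta'+Q\gamma^2\zeta^2&&\text{if } H=7/12,\\
n^{5/3-2H}\Delta_n&\xrightarrow{\mathcal L}Q\gamma^2\zeta^2&&\text{if } 7/12<H<2/3.
\end{aligned}$$

**Remark 3.1.** Since independent samples are included, $\mu$ and $\sigma^2$ are the constants of Groeneboom (1984, Theorem 3.1). When $\gamma>0$, the conclusion of that theorem holds if and only if $H<7/12$.

**Remark 3.2.** Under a simple null hypothesis $f$, the statistic $\bar\xi_n=n^{-1}\sum\Phi^{-1}(F(X_i))$ is observable. Part (i) thus gives a goodness-of-fit test of asymptotically correct level throughout this model for $H<2/3$. Neither $H$ nor the correlations have to be estimated.

**Remark 3.3.** For kernel estimators, a squared sample mean effect in the integrated error was found by Hall & Hart (1990). The first Hermite term of the empirical process goes back to Dehling & Taqqu (1989). The separation of a conditionally centered part from a smooth part is in the spirit of Wu & Mielniczuk (2002). Here we also need a coupling with an independent sample.

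*Proof of Theorem 3.1.*

**Step 1: coupling.** The lower bound on the spectral density allows us to write $\xi_i$ as $\eta_i$ plus independent $N(0,v)$ noise. Here $0<v<1$, and $(\eta_i)$ is a stationary Gaussian sequence. Its sample mean satisfies $\bar\eta-\bar\xi_n=O_p(n^{-1/2})$.

Take an independent i.i.d. $N(0,1-v)$ sample, and label it $\eta_1^*,\dots,\eta_n^*$ so that it is ordered like $\eta_1,\dots,\eta_n$. Then $W_n=n^{-1}\sum|\eta_i-\eta_i^*|$ is the $L_1$-distance between the two empirical distribution functions.

By the Hermite expansion, the correlation between $1\{\eta_0\le z\}$ and $1\{\eta_k\le z\}$ is at most $C|r(k)|$ in absolute value. Integrating the standard deviations of the empirical distribution functions over $z$ gives $EW_n\le Cn^{H-1}$.

Given $(\eta,\eta^*)$, draw independent pairs $(\xi_i,\xi_i^*)$, each a maximal coupling of $N(\eta_i,v)$ and $N(\eta_i^*,v)$. The $\xi_i$ have the required joint law. The empirical measure of the $\xi_i^*$ is that of an i.i.d. standard normal sample, and it is independent of $\eta$.

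Let $\mathbb U_n$ and $\mathbb U_n^*$ be the empirical distribution functions of the $\Phi(\xi_i)$ and the $\Phi(\xi_i^*)$. By Komlós et al (1975), there is a Brownian motion $W$ such that, with probability tending to one,
$$\sup_y\big|\mathbb U_n^*(y)-y-n^{-1/2}(W(y)-yW(1))\big|\le Cn^{-1}\log n. \tag{3.2}$$
We construct $W$ from $\mathbb U_n^*$ and an independent randomization, so that it is independent of $\eta$.

Let $\phi_v$ be the $N(0,v)$ density, and put
$$d(z)=n^{-1}\sum_i\{\phi_v(z-\eta_i)-\phi_v(z-\eta_i^*)\}.$$
For an interval $A$, the variables $1_A(\xi_i)-1_A(\xi_i^*)$ are conditionally independent. Because the couplings are maximal, the sum of their conditional variances is at most
$$\sum_i\int_A|\phi_v(z-\eta_i)-\phi_v(z-\eta_i^*)|\,dz\le CnW_n\min(1,|A|).$$
Hence, with probability tending to one, for all intervals $A$,
$$\Big|\frac1n\sum_i\{1_A(\xi_i)-1_A(\xi^*_i)\}-\int_Ad\Big|\le C\Big(\frac{W_n\min(1,|A|)\log n}{n}\Big)^{1/2}+\frac{C\log n}n. \tag{3.3}$$
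To see the uniformity, cut the line into $2n$ cells, each with conditional expected count one for the two samples together. Bernstein's inequality and a union bound give (3.3) for all unions of consecutive cells. They also show that every cell contains $O(\log n)$ points. An arbitrary interval contains such a union and exceeds it by parts of at most two cells.

**Step 2: the smooth part.** Put $\varrho_n(z)=n^{1/2}\{d(z)-\bar\eta\,z\phi(z)\}$. The Hermite expansion of $\phi_v(z-\eta_i)$ starts with $\phi(z)+\eta_i z\phi(z)$. The remainder has rank at least two, so its correlations are at most $Cr(k)^2$. The same holds after differentiation in $z$.

Since $\phi_v^2+(\phi_v')^2\le C\phi_v$, we obtain
$$E\varrho_n(z)^2+E\varrho_n'(z)^2\le C\phi(z)\sum_{|k|<n}r(k)^2. \tag{3.4}$$
Define $h_n$ on $(0,1)$ by $h_n(\Phi(z))=\varrho_n(z)/\phi(z)-W(1)$. By (3.4), for every $H$,
$$n^{-1/2}\|h_n\|_1=o_p(n^{H-1}). \tag{3.5}$$
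If $H\le2/3$, the sum in (3.4) is bounded. Then $\int\{(1+|z|)|\varrho_n|+|\varrho_n'|\}dz=O_p(1)$, and the Kolmogorov–Riesz criterion shows that $(h_n)$ is tight in $L_1[0,1]$.

Now put $N=n^{1/3}$ and $\lambda=N\bar\eta=O_p(N^{3H-2})$, and let
$$M(s)=NF^{-1}(s/N),\quad g(s)=Nf(F^{-1}(s/N)),\quad \Lambda(s)=N^2\mathbb U_n(s/N),\quad B(s)=N^{1/2}W(s/N).$$
Extend $B$ to the line with independent increments. We are in the setting (2.9), with
$$T_N=N^2\|f_n-f\|_1,\qquad c(F(x))=|f'(x)|/f(x)^2,$$
$$\Pi(s)=\int_0^s\{\lambda\Phi^{-1}(t/N)+N^{-1/2}h_n(t/N)\}\,dt+\Theta(s). \tag{3.6}$$
With probability tending to one, $W_n\le n^{H-1}\log n$. By (3.2) and (3.3), the remainder $\Theta$ then satisfies, for all $s,t$,
$$|\Theta(t)-\Theta(s)|\le C\log N\,\Big\{N^{(3H-2)/2}\min\big(1,|\Phi^{-1}(t/N)-\Phi^{-1}(s/N)|\big)^{1/2}+N^{-1}\Big\}. \tag{3.7}$$

**Step 3: the case $H\le2/3$.** Let $T_N(h)$ be the value of $T_N$ when $h_n$ is replaced by $h$ in (3.6). By the contraction property,
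$$|T_N(h)-T_N(\tilde h)|\le N^{1/2}\|h-\tilde h\|_1. \tag{3.8}$$

Fix a Lipschitz function $h$. Put $\beta_s=\lambda\Phi^{-1}(s/N)+N^{-1/2}h(s/N)$, $L=\log^2N$ and $\bar s=\min(s,N-s)$. We have
$$|\Phi^{-1}(s/N)|\le C\{\log(N/\bar s)\}^{1/2},\qquad \frac d{ds}\Phi^{-1}(s/N)\le C/\bar s.$$
The first bound and (3.7) give, for $s\in I$,
$$|\nu_s(u)|\le C(1+|\lambda|)(\log N)^{1/2}(1+|u|)+C\log N.$$
As $\lambda=O_p(1)$, condition (2.10) holds. The second bound and (3.7) allow the choice
$$\omega(s)=(\log N)^7\{\bar s^{-1}+N^{(3H-2)/2}\bar s^{-1/2}\}.$$
Lemma 2.4(ii) now yields, for every $\delta>0$,
$$T_N(h)=\int_0^N|Z_{c(s/N)}(s)+\beta_s|\,ds+O_p(N^{(3H-1)/2+\delta}).$$
Extending the integral from $I$ to $[0,N]$ has cost only a power of $\log N$.

Condition on $\lambda$, which is independent of $B$. The variables
$$J_s=|Z_{c(s/N)}(s)+\beta_s|-|Z_{c(s/N)}(s)|$$
satisfy $|J_s|\le|\beta_s|$. Their versions on disjoint windows are independent, so (2.5) gives
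$$|\operatorname{Cov}(J_s,J_t)|\le C|\beta_s\beta_t|\exp(-C'|s-t|^3).$$
The conditional variance of $\int_0^NJ_s\,ds$ is therefore at most $C\int_0^N\beta_s^2ds\le C(N\lambda^2+1)$.

To compute the conditional mean, put $\psi_c(t)=E|Z_c+t|$. By (2.3) and symmetry,
$$\Psi(t)=\int_0^1\psi_{c(y)}(t\Phi^{-1}(y))\,dy,\qquad |\psi_c'(t)|=P\{|Z_c|<|t|\}\le C|t|.$$
Consequently $\int_0^N\psi_{c(s/N)}(\beta_s)ds=N\Psi(\lambda)+O(N^{1/2}|\lambda|+1)$. Altogether,
$$T_N(h)=N\Psi(\lambda)+S_N+O_p\big(N^{1/2}|\lambda|+N^{(3H-1)/2+\delta}\big). \tag{3.9}$$

Let $H<2/3$. For small $\delta$ the remainder in (3.9) is $o_p(N^{1/2})$, and the main terms do not involve $h$. By tightness, for every $\epsilon>0$ there are finitely many Lipschitz functions such that $h_n$ lies within $\epsilon$ of one of them with probability at least $1-\epsilon$. So (3.8) gives
$$T_N=N\Psi(\lambda)+S_N+o_p(N^{1/2}).$$
We may replace $\lambda$ by $N\bar\xi_n$, because $|\Psi'(t)|\le C|t|$, $\lambda=o_p(1)$ and $N\bar\xi_n-\lambda=O_p(N^{-1/2})$.

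Theorem 5.1 with index $\frac12$ gives $N^{-1/2}S_N\xrightarrow{\mathcal L}\sigma\zeta'$. Since $S_N$ is independent of $\bar\eta$, part (i) follows.

For $H=2/3$, (3.8) and (3.9) with $h=0$ give $T_N/N=\Psi(\lambda)+o_p(1)$. This proves (ii).

**Step 4: the case $H>2/3$.** Let $h$ be Lipschitz, and replace the integrand in (3.6) by $\beta_t=\lambda h(t/N)$. By contraction and (3.5), this changes $N^{-2}T_N$ by at most
$$|\bar\eta|\,\|h-\Phi^{-1}\|_1+o_p(n^{H-1}).$$
We now have $|\int_s^{s+u}\beta_t\,dt-\beta_sm_s(u)|\le C|\bar\eta|u^2$. By (3.7), condition (2.10) holds with $L=N^{(3H-2)/4}\log^2N$.

Since $L=o(N^{3H-2})$ and $R=o(N)$, Lemma 2.4(i) shows that the modified value of $N^{-2}T_N$ is $|\bar\eta|\,\|h\|_1+o_p(n^{H-1})$. Let $h\to\Phi^{-1}$ in $L_1$, and note that $\|\Phi^{-1}\|_1=(2/\pi)^{1/2}$. This proves (iii). □

## 4. THE L₁-ERROR OF ISOTONIC REGRESSION

Let $Y_i=f(i/n)+\varepsilon_i$ for $1\le i\le n$, where $f'$ is Lipschitz and strictly negative on $[0,1]$. The decreasing least squares estimator $f_n$ is the left slope of the concave majorant of $\Lambda_n$, the linear interpolation of the points $(k/n,\,n^{-1}\sum_{i\le k}Y_i)$.

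Let $\frac13<H<1$ and $\gamma>0$. We assume that the errors can be constructed together with a fractional Brownian motion $B^0$ of index $H$, so that
$$\max_{k\le n}\Big|\sum_{i\le k}\varepsilon_i-\gamma B^0(k)\Big|=O_p(n^\kappa)\qquad\text{for some }0<\kappa<\frac{3H-1}{4-2H}. \tag{4.1}$$
This is trivially true for fractional Gaussian noise. Lemma 4.2 gives non-Gaussian examples.

In this section $Z$ and $p$ have index $H$, and $\alpha=(1-H)/(2-H)$. Put
$$k_H(x)=H(2H-1)|x|^{2H-2}.$$
For $H>3/4$ and a positive continuous $w$ on $[0,1]$, the kernel $\{w(s)w(t)\}^{1/2}k_H(s-t)$ defines a Hilbert–Schmidt operator on $L_2[0,1]$. With $\lambda_j$ its eigenvalues and $\zeta_j$ independent standard normal variables, let
$$\mathcal R(w)=\sum_j\lambda_j(\zeta_j^2-1).$$
This variable is not normal. For constant $w$ it has a Rosenblatt distribution.

**Theorem 4.1.** Under the above assumptions, put
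$$N=(n^{1-H}/\gamma)^{1/(2-H)},\qquad \Delta_n=N\|f_n-f\|_1-E|Z|\int_0^1|f'|^\alpha,\qquad w=p(0)|f'|^{-\alpha}.$$

(i) If $H<3/4$, then $N^{1/2}\Delta_n$ is asymptotically normal, with mean zero and variance
$$\sigma_H^2\int_0^1|f'|^{(1-2H)/(2-H)}.$$

(ii) If $H=3/4$, then $(N/\log N)^{1/2}\Delta_n$ is asymptotically normal, with mean zero and variance $\frac9{16}\int_0^1w^2$.

(iii) If $H>3/4$, then $N^{2-2H}\Delta_n\xrightarrow{\mathcal L}\mathcal R(w)$.

All three limits are nondegenerate.

**Remark 4.1.** The limit is free of $f$ only for $H=\frac12$, the case studied for independent errors by Durot (2002).

**Remark 4.2.** The mean of the errors has fluctuations of order $N^{H-2}$. Those of $\|f_n-f\|_1$ are of order $N^{-3/2}$ in (i) and $N^{2H-3}$ in (iii). For every $H>\frac12$, the $L_1$-error is therefore more concentrated than the sample mean, by a power of $n$.

*Proof of Theorem 4.1.* Take
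$$M(s)=s,\quad g(s)=Nf(s/N),\quad \Lambda(s)=N^2\Lambda_n(s/N),\quad B(s)=(N/n)^HB^0(ns/N).$$
Then $T_N=N^2\|f_n-f\|_1$ and $c=|f'|$.

The Riemann sums of $f$ have error $O(1/n)$. The largest oscillation of $B^0$ over the unit intervals of $[0,n]$ is $O_p((\log n)^{1/2})$. By (4.1) and the choice of $N$, the representation (2.9) therefore holds with $\sup|\Pi|=O_p(N^2n^{\kappa-1})$.

The restriction on $\kappa$ says exactly that $N^2n^{\kappa-1}=O(N^{-1/2-2\epsilon})$ for some $\epsilon>0$. Apply Lemma 2.4(ii) with $\beta=0$ and $\omega=N^{-1/2-\epsilon}$. Together with (2.3), this gives
$$T_N=N\,E|Z|\int_0^1|f'|^\alpha+S_N+o_p(N^{1/2}).$$
The result follows from Theorem 5.1 and Lemma 2.3(i). □

**Lemma 4.2.** Let $\varepsilon_i=\sum_{j\ge0}a_jz_{i-j}$, where the $z_j$ are i.i.d. with mean zero, variance one and $Ez_0^6<\infty$. Suppose that, for some $d\in(0,\frac12)$ and $A\ne0$,
$$a_j=Ad\,j^{d-1}+O(j^{d-2}),\qquad A_j:=a_0+\dots+a_j=Aj^d+O(j^{d-1}).$$
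Then (4.1) holds with $H=d+\frac12$. In particular, it holds for causal invertible FARIMA sequences with memory parameter $d$ and such innovations.

*Proof.* Put $a_j=A_j=0$ for $j<0$. Then
$$\sum_{i=1}^k\varepsilon_i=\sum_j(A_{k-j}-A_{-j})z_j.$$
By Komlós et al (1976), the two-sided partial sums of the $z_j$ differ from a two-sided Brownian motion $W(j)$ by $O((1+|j|)^{1/6})$, almost surely.

Summation by parts shows that replacing $z_j$ by $W(j)-W(j-1)$ costs at most a finite random multiple of
$$\sum_j|a_{k-j}-a_{-j}|(1+|j|)^{1/6}\le Cn^{d+1/6},\qquad k\le n.$$
Here we used $|a_{k-j}-a_{-j}|\le Cn|j|^{d-2}$ for $j<-2n$.

Compare the resulting Gaussian sum with
$$A\int\{(k-u)_+^d-(-u)_+^d\}\,dW(u),$$
which is a multiple of fractional Brownian motion. The two integrands differ by $O((1+|k-u|)^{d-1}+(1+|u|)^{d-1})$. The differences of the integrals thus have bounded variance, and their maximum over $k\le n$ is $O_p((\log n)^{1/2})$.

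We may therefore take $\kappa=H-\frac13$. This is less than $(3H-1)/(4-2H)$, because $H>\frac12$. □

## 5. FLUCTUATIONS OF THE SLOPE PROCESS

**Theorem 5.1.** Let $0<H<1$, let $c$ be positive and continuous on $[0,1]$, and put $w=p(0)c^{-\alpha}$. Let $S_N$ be defined by (2.8).

(i) If $H<3/4$, then $0<\sigma_H^2<\infty$. Moreover $N^{-1/2}S_N$ is asymptotically normal, with mean zero and variance $\sigma_H^2\int_0^1c^{(1-2H)/(2-H)}$.

(ii) If $H=3/4$, then $(N\log N)^{-1/2}S_N$ is asymptotically normal, with mean zero and variance $\frac9{16}\int_0^1w^2$.

(iii) If $H>3/4$, then $N^{1-2H}S_N\xrightarrow{\mathcal L}\mathcal R(w)$.

For functions of Hermite rank two of finitely many Gaussian variables, this trichotomy is classical: see Taqqu (1975), Dobrushin & Major (1979), Breuer & Major (1983) and Arcones (1994). We follow their strategy of reduction to a chaos. Two obstacles remain. The variable $|Z_c|$ depends on the whole path, and its symmetry does not force its first chaos component to vanish. The lemma below handles both.

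For a centered $U\in L_2(P)$, put
$$U_0=E[U|\mathcal F_1],\qquad U_j=E[U|\mathcal F_{2^j}]-E[U|\mathcal F_{2^{j-1}}]\quad(j\ge1).$$
Let $\mathcal E$ be the space of centered functionals of $B$ which are invariant under reflection and satisfy
$$\|U\|_*=\sum_j2^{4j}\|U_j\|<\infty.$$
Since $E[e_{2R}|\mathcal F_R]=e_R$, Lemma 2.2 shows that
$$b(U)=\sum_jE[U_je_{2^j}^2]=\lim_jE[Ue_{2^j}^2]$$
is a bounded linear functional on $\mathcal E$.

By (2.5) and $L_2$-continuity, $c\mapsto|Z_c|-E|Z_c|$ is a continuous map into $\mathcal E$. By Lemma 2.3(i),
$$b(|Z_c|-E|Z_c|)=2p(0)c^{-\alpha}. \tag{5.1}$$

**Lemma 5.2.** Let $\vartheta=\min(3-2H,\,6-6H)$. For $U,U'\in\mathcal E$ and $|x|\ge1$,
$$\big|E[U\,\theta_xU']-\tfrac12k_H(x)^2\,b(U)b(U')\big|\le C\|U\|_*\|U'\|_*\,|x|^{-\vartheta}.$$

*Proof.* By bilinearity it suffices to prove the bound $CR^4\|U\|\|U'\||x|^{-\vartheta}$ for $\mathcal F_R$-measurable $U,U'\in\mathcal E$, with $R\ge1$. For $|x|<4R$ this follows from Cauchy–Schwarz and $|b(U)|\le CR^{2-2H}\|U\|$.

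Let $\epsilon=R/|x|\le\frac14$. Define an operator $A_x$ on $\mathcal H_R$ by $\langle G,A_xG'\rangle=E[G\,\theta_xG']$. Its norm is at most one. For $G=\int\varphi\,dB$ and $G'=\int\chi\,dB$, with step functions $\varphi,\chi$ on $[-R,R]$,
$$\langle G,A_xG'\rangle=\iint\varphi(u)\chi(v)k_H(x+v-u)\,du\,dv=\sum_{i,j\ge0}\frac{(-1)^ik_H^{(i+j)}(x)}{i!\,j!}\int\varphi\,u^i\int\chi\,v^j.$$
Lemma 2.2 gives $|\int\varphi\,u^i|\le CR^{1-H+i}\|G\|$, with $C$ independent of $i$. Also $|k_H^{(l)}(x)|/l!\le C(l+1)|x|^{2H-2-l}$. Summing the terms with $i+j\ge1$, we find, in operator norm,
$$\|A_x-k_H(x)\,e_R\otimes e_R\|\le C\epsilon^{3-2H},\qquad \|A_x\|\le C\epsilon^{2-2H}. \tag{5.2}$$
Thus, to first order, two distant windows interact only through a linear tilt.

Identify the $q$-th Wiener chaos over $\mathcal H_R$ isometrically with the symmetric tensors of order $q$. Then
$$E[U\theta_xU']=\sum_{q\ge1}\langle U^{(q)},A_x^{\otimes q}U'^{(q)}\rangle,$$
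where $U^{(q)}$ is the $q$-th chaos component. Normalize $\|U\|=\|U'\|=1$.

- Reflection changes the sign of $e_R$, so $E[Ue_R]=0$. By (5.2), the term $q=1$ is $O(\epsilon^{3-2H})$.
- The tensor $e_R\otimes e_R$ corresponds to $(e_R^2-Ee_R^2)/\sqrt2$. So the term $q=2$ is $\frac12k_H(x)^2b(U)b(U')+O(\epsilon^{5-4H})$.
- The terms with $q\ge3$ sum to at most $\|A_x\|^3=O(\epsilon^{6-6H})$ in absolute value.

These three estimates give the required bound. □

*Proof of Theorem 5.1.* For a continuous path $t\mapsto U(t)$ in $\mathcal E$, write $S_N(U)=\int_0^N\theta_sU(s/N)\,ds$. Our $S_N$ corresponds to $U(t)=|Z_{c(t)}|-E|Z_{c(t)}|$.

**Normality for $H<3/4$.** Both $k_H^2$ and $|x|^{-\vartheta}$ are integrable at infinity. Hence
$$[U,U']=\int E[U\theta_xU']\,dx$$
is a bounded bilinear form on $\mathcal E$. Lemma 5.2 and dominated convergence give
$$\frac1N\operatorname{Var}S_N(U)\le C\sup_t\|U(t)\|_*^2,\qquad \frac1N\operatorname{Cov}(S_N(U),S_N(U'))\to\int_0^1[U(t),U'(t)]\,dt. \tag{5.3}$$
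In particular the form is symmetric and nonnegative. For our path, (2.3) shows that the limiting variance is the one stated.

Centered reflection-invariant polynomials in finitely many values of $B$ are dense in $\mathcal E$. Indeed, one can first truncate the series $\sum U_j$, and on $\mathcal F_R$-measurable functionals the norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|$. By (5.3) it therefore suffices to prove normality for paths $\sum_iw_i(t)P_i$. Here the sum is finite, the $w_i$ are continuous, and each $P_i$ is such a polynomial lying in a single chaos.

We use the theorem of Nualart & Peccati (2005) and Peccati & Tudor (2005). It states that a vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance matrix converges and, for each coordinate of order $q$, the contractions of its kernel with itself of orders $1,\dots,q-1$ tend to zero in norm.

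A polynomial in the $q$-th chaos is a finite linear combination of $q$-th Hermite polynomials of unit vectors in some $\mathcal H_R$. By (5.2), the covariances between shifts of these vectors are $O(\bar\rho(x))$, where $\bar\rho(x)=(1+|x|)^{2H-2}$. Each squared contraction norm for $S_N(w_iP_i)$ is therefore at most a constant times
$$\int_{[0,N]^4}\bar\rho(s_1-s_2)\bar\rho(s_2-s_3)\bar\rho(s_3-s_4)\bar\rho(s_4-s_1)\,ds\le N\Big(\int_{-N}^N\bar\rho\Big)^2\int_{-N}^N\bar\rho^2. \tag{5.4}$$
The inequality is $\operatorname{tr}T^4\le\|T\|_{op}^2\|T\|_{HS}^2$ for the operator $T$ with kernel $\bar\rho(s-t)$. The right side is $o(N^2)$, which proves normality.

**Positivity of $\sigma_H^2$.** Let $U=|Z|-E|Z|$. By Cauchy–Schwarz for the form $[\cdot,\cdot]$, it suffices to find $U'\in\mathcal E$ with $[U,U']\neq0$.

Take a nonzero, smooth, even function $\varphi$ with compact support. For $L\ge1$, put $G=\int\varphi(u/L)\,dB(u)$ and $U'=G^2-EG^2$. Then $U'\in\mathcal E$. By (2.6),
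$$E[\theta_xG\cdot B(u)]=\int_0^u\chi(t-x)\,dt,$$
where $\hat\chi(z)$ is a nonzero multiple of $|z|^{1-2H}\hat\varphi(Lz)$. Since $H<3/4$, we have $0<\|\chi\|_2<\infty$. Moreover $\|\chi'\|_2=C\|\chi\|_2/L$.

Let $R=2^j$ and $\delta_R(x)=\int_{-R}^R|\chi'(t-x)|\,dt$. By Lemma 2.2, the projection of $\theta_xG$ on $\mathcal H_R$ differs from $\chi(-x)e_R$ by at most $CR^{1-H}\delta_R(x)$ in norm. As $U_j$ is centered and $\mathcal F_R$-measurable,
$$\big|E[U_j\theta_xU']-\chi(-x)^2E[U_je_R^2]\big|\le CR^{2-2H}\|U_j\|\,\delta_R(x)\{\delta_R(x)+|\chi(-x)|\}.$$
Integrate over $x$, using $\|\delta_R\|_2\le2R\|\chi'\|_2$, and sum over $j$. This gives
$$[U,U']=\|\chi\|_2^2\,\{b(U)+O(1/L)\}.$$
Since $b(U)=2p(0)>0$, the right side is positive for large $L$. Part (i) is proved.

**The case $H\ge3/4$.** Let $G=B(\frac12)-B(-\frac12)$. Then $G^2-1\in\mathcal E$ and $b(G^2-1)=2$. By (5.1), the functional $b$ vanishes along the path
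$$t\mapsto|Z_{c(t)}|-E|Z_{c(t)}|-w(t)(G^2-1).$$
Put $S_N'=\int_0^Nw(s/N)\{(\theta_sG)^2-1\}\,ds$. Lemma 5.2 gives
$$\operatorname{Var}(S_N-S_N')\le CN\int_0^N(1+x)^{6H-6}dx.$$
This is $O(N)$ for $H=3/4$, and $o(N^{4H-2})$ for $H>3/4$. It remains to treat $S_N'$.

The covariance $\rho(x)=E[G\,\theta_xG]$ satisfies $\rho(x)\sim k_H(x)$ as $|x|\to\infty$, and $|\rho|\le C\bar\rho$.

For $H=3/4$ we have $k_H(x)^2=9/(64|x|)$, so
$$\operatorname{Var}S_N'=2\iint_{[0,N]^2} w(s/N)w(t/N)\rho(s-t)^2\,ds\,dt\sim\tfrac9{16}N\log N\int_0^1w^2.$$
The right side of (5.4) is now $O(N^2\log N)$, which is $o((N\log N)^2)$. This proves (ii).

For $H>3/4$, the cumulant of order $l\ge2$ of $N^{1-2H}S_N'$ is $2^{l-1}(l-1)!\operatorname{tr}\mathcal T_N^l$. Here $\mathcal T_N$ is the operator on $L_2[0,1]$ with kernel
$$\{w(s)w(t)\}^{1/2}N^{2-2H}\rho(N(s-t)).$$
By dominated convergence, $\mathcal T_N$ tends in Hilbert–Schmidt norm to the operator defining $\mathcal R(w)$. All cumulants therefore converge to those of $\mathcal R(w)$. This law has a moment generating function near zero, so it is determined by its moments. Part (iii) follows. □

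## REFERENCES

[1] ANEVSKI, D. (2026), *Deconvolution under monotonicity assumptions for dependent data*, arXiv:2612.04569.

[2] ANEVSKI, D. & O. HÖSSJER (2006), *A general asymptotic scheme for inference under order restrictions*, Ann. Statist. 34, 1874-1930.

[3] ARCONES, M.A. (1994), *Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors*, Ann. Probab. 22, 2242-2274.

[4] BAGCHI, P., M. BANERJEE & S. STOEV (2016), *Inference for monotone functions under short- and long-range dependence: confidence intervals and new universal limits*, J. Amer. Statist. Assoc. 111, 1634-1647.

[5] BREUER, P. & P. MAJOR (1983), *Central limit theorems for non-linear functionals of Gaussian fields*, J. Multivariate Anal. 13, 425-441.

[6] CATTANEO, M.D., G.F. COX, M. JANSSON & K. NAGASAWA (2025), *Continuity of the distribution function of the argmax of a Gaussian process*, preprint.

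[7] DEHLING, H. & M.S. TAQQU (1989), *The empirical process of some long-range dependent sequences with an application to U-statistics*, Ann. Statist. 17, 1767-1783.

[8] DOBRUSHIN, R.L. & P. MAJOR (1979), *Non-central limit theorems for non-linear functionals of Gaussian fields*, Z. Wahrsch. Verw. Gebiete 50, 27-52.

[9] DUROT, C. (2002), *Sharp asymptotics for isotonic regression*, Probab. Theory Related Fields 122, 222-240.

[10] DUROT, C. (2007), *On the $L_p$-error of monotonicity constrained estimators*, Ann. Statist. 35, 1080-1104.

[11] GROENEBOOM, P. (1984), *Estimating a monotone density*, Report MS-R8403, Centre for Mathematics and Computer Science, Amsterdam.

[12] GROENEBOOM, P., G. HOOGHIEMSTRA & H.P. LOPUHAÄ (1999), *Asymptotic normality of the $L_1$ error of the Grenander estimator*, Ann. Statist. 27, 1316-1347.

[13] HALL, P. & J.D. HART (1990), *Convergence rates in density estimation for data from infinite-order moving average processes*, Probab. Theory Related Fields 87, 253-274.

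[14] KOMLÓS, J., P. MAJOR & G. TUSNÁDY (1975, 1976), *An approximation of partial sums of independent RV's and the sample DF, I and II*, Z. Wahrsch. Verw. Gebiete 32, 111-131, and 34, 33-58.

[15] KULIKOV, V.N. & H.P. LOPUHAÄ (2005), *Asymptotic normality of the $L_k$-error of the Grenander estimator*, Ann. Statist. 33, 2228-2255.

[16] NUALART, D. & G. PECCATI (2005), *Central limit theorems for sequences of multiple stochastic integrals*, Ann. Probab. 33, 177-193.

[17] PECCATI, G. & C.A. TUDOR (2005), *Gaussian limits for vector-valued multiple stochastic integrals*, Séminaire de Probabilités XXXVIII, 247-262.

[18] TAQQU, M.S. (1975), *Weak convergence to fractional Brownian motion and to the Rosenblatt process*, Z. Wahrsch. Verw. Gebiete 31, 287-302.

[19] WU, W.B. & J. MIELNICZUK (2002), *Kernel density estimation for linear processes*, Ann. Statist. 30, 1441-1459.
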